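\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Redistribution by halves}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero show that a homogeneous, impartial, continuous and stable redistribution rule that no coalition can manipulate through internal transfers is either laissez-faire or blind to the distribution of income. We determine what happens if only pairs of agents can make such transfers. For a fixed population of $n\ge3$ agents, the dichotomy survives if and only if $n$ is neither four nor six. In those two cases we characterize all the exceptions, which include a continuous path of rules from proportional redistribution to laissez-faire. We also characterize the rules that arise without stability. For even $n$, they split society at random into two halves and settle between them with an arbitrary continuous odd function. For odd $n$, an interpolated version of this formula applies, and the function must be a polynomial of degree at most $n-2$.
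\end{abstract}

\noindent\textbf{JEL numbers}: D63, D71, H20.

\noindent\textbf{Keywords}: redistribution, needs, bilateral transfers, stability, proportionality.

\newpage

\section{Introduction}

Those who are subject to redistribution can often rearrange their affairs before it takes place. Spouses may shift earnings from one to the other, and relatives may agree on who declares a dependant. Arrangements of this sort are easy to make between two people. They are much harder to make within a large group. Yet the standard axiom against them, \textit{no advantageous transfer}, guards against all groups at once, including those that comprise everybody but one person. It is therefore worth knowing which of its consequences are owed to the large groups.

In this paper, we settle that question for the model of \citet{MM25}. Each agent has an \textit{income} and a \textit{need}, and a \textit{rule} reallocates aggregate income. Rules obey three \textit{core} conditions: homogeneity, equal treatment of equals and continuity. Mart\'{\i}nez and Moreno-Ternero show that no advantageous transfer then makes each agent's award affine in her own income and need, given the aggregates. If the rule is also \textit{stable}, meaning that applying it a second time changes nothing, a dichotomy follows. Either the rule is laissez-faire, or it is \textit{income-blind}: it pays no attention to who earned what. A \textit{dummy} axiom then selects proportional redistribution among the income-blind rules. The dichotomy excludes an obvious compromise, which is to leave incomes alone when they are nearly proportional to needs and to intervene otherwise.

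We keep the core conditions, fix a population of $n\ge3$ agents, and require only that no \emph{pair} gain from a transfer. Our main result is that the dichotomy persists for every $n$ except four and six. For these two sizes the compromise just described is available, and varying its tolerance gives a continuous path of stable rules from proportional redistribution to laissez-faire. We identify all the stable rules for every $n\ge 3$.

The result rests on a description of all the rules, stable or not, that satisfy the core conditions and resist pairs. If $n$ is even, each of them divides society at random into two halves, determines what each half receives from its aggregate income and need, and takes expectations. The function used in the second step can be any continuous one that treats the halves symmetrically. If $n$ is odd there are no halves, but the formula can be interpolated. It then balances the budget only if that function is a polynomial of degree at most $n-2$. One consequence is that a nonlinear rule of this kind with marginal rates between zero and one exists exactly when $n$ is even.

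Our work belongs to the literature on coalitional manipulation of allocation rules \citep[e.g.,][]{Moulin85,Moulin87}. The closest contributions are \citet{JM03} and \citet{JMS07}, who characterize the rules that resist all coalitions in a general model. They also consider the pairwise axiom, and derive proportionality from it together with further requirements, such as that null agents receive nothing. \citet{Ju13} restricts coalitions to be connected in a network, but allows them to be large. To our knowledge, the rules that satisfy the pairwise axiom and the core conditions alone have not been described, nor has the effect of stability on them. Stability was studied in models without needs by \citet{CM21} and \citet{MM22}.

Section~\ref{model} presents the model and the halving rules. Section~\ref{main} states the characterizations. Section~\ref{further} deals with larger coalitions, the dummy axiom and marginal rates. Section~\ref{conclusion} concludes, and an Appendix contains the proofs.

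\section{The model}\label{model}

We fix a set of \textbf{agents} $N=\{1,\dots,n\}$ with $n\ge3$.\footnote{With two agents, the transfer axioms below have no content. All statements in this paper, including those quoted from earlier work, refer to a fixed population of at least three agents.} Agent $i$ has an \textbf{income} $y_i\in\R$ and a \textbf{need} $z_i\in\R_+$. For $S\subseteq N$, let $Y_S=\sum_{i\in S}y_i$ and $Z_S=\sum_{i\in S}z_i$, and write $Y=Y_N$ and $Z=Z_N$. A \textbf{problem} is a pair $(y,z)\in\R^N\times\R^N_+$ with $Z>0$. A \textbf{rule} $R$ assigns to each problem a vector $R(y,z)\in\R^N$ whose coordinates add up to $Y$. Two examples are \textbf{laissez-faire}, $R^L_i(y,z)=y_i$, and \textbf{proportional redistribution}, $R^P_i(y,z)=z_iY/Z$. A rule is \textbf{income-blind} if it depends on $y$ only through $Y$.

The following four axioms are those of \citet{MM25}.

\medskip\noindent\textbf{Core}. $R$ is continuous; $R(\rho y,\rho z)=\rho R(y,z)$ for each $\rho>0$ (homogeneity); and $R_i(y,z)=R_j(y,z)$ whenever $(y_i,z_i)=(y_j,z_j)$ (equal treatment of equals).

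\medskip\noindent\textbf{Stability}. For each problem, $R(R(y,z),z)=R(y,z)$.

\medskip\noindent\textbf{Dummy}. If $y_i=z_i=0$, then $R_i(y,z)=0$.

\medskip
Say that $R$ is \textbf{immune} to a coalition $C\subseteq N$ if $\sum_{i\in C}R_i$ takes the same value at any two problems that agree outside $C$ and have the same $Y_C$ and $Z_C$.

\medskip\noindent\textbf{No advantageous transfer}. $R$ is immune to every coalition.

\medskip
Theorem 4 of \citet{MM25} says that the rules satisfying core and no advantageous transfer are those of the form
\[
R^{AB}_i(y,z)=\frac Yn+\Big[y_i-\frac Yn\Big]A\Big(\frac YZ\Big)+\Big[z_i-\frac Zn\Big]B\Big(\frac YZ\Big),
\]
with $A,B:\R\to\R$ continuous. We call them \textbf{flat} rules. The stable ones are laissez-faire and those with $A\equiv0$ (their Theorem 2). The ones satisfying dummy are those with $B(t)=(1-A(t))t$ (their Theorem 3). Only $R^L$ and $R^P$ satisfy both axioms (their Theorem 1).

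We study the following weakening, which is the pairwise reallocation-proofness of \citet{JM03}.

\medskip\noindent\textbf{No advantageous bilateral transfer}. $R$ is immune to every coalition of two agents.

\medskip
We now introduce the rules that will appear in our results. A \textbf{schedule} is a continuous function $G:\R\times[-\frac12,\frac12]\times\R\to\R$ such that $G(-s,-r,t)=-G(s,r,t)$. Given a problem and a coalition $S$, let
\[
G_S=G\left(\frac{Y_S-Y/2}{Z},\ \frac{Z_S-Z/2}{Z},\ \frac YZ\right).
\]
The first two arguments measure how far the income and the need of $S$ are from half of the totals. Note that $G_{N\setminus S}=-G_S$. For $k=1,\dots,n$, let $M_i(k)$ be the average of $G_S$ over the coalitions of size $k$ that contain $i$. Extend $M_i$ to $\R$ as the polynomial of degree at most $n-1$ that takes these $n$ values.

\medskip\noindent\textbf{Halving formula}. For each problem $(y,z)$ and each $i\in N$,
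\begin{equation}\label{halving}
R^G_i(y,z)=\frac Yn+\frac{2(n-1)}{n}\,Z\,M_i\Big(\frac n2\Big).
\end{equation}

If $n$ is even, no interpolation is involved. Call a coalition of size $n/2$ a \textbf{half}. Draw a partition into two halves uniformly at random, award $Y/2+(n-1)ZG_S$ to each half $S$, and divide that amount equally among its members. Then $R^G$ is the expected allocation.

The factor $n-1$ is a normalization. With it, for every $n$, laissez-faire has the schedule $G=s$, proportional redistribution has $G=tr$, and $R^{AB}$ has $G=A(t)s+B(t)r$.

We call $R^G$ a \textbf{halving rule} if $n$ is even, or if $n$ is odd and, for each $t$, $G(\cdot,\cdot,t)$ is a polynomial of total degree at most $n-2$. We shall see that these are exactly the cases in which the amounts in \eqref{halving} always add up to $Y$.

\section{The main results}\label{main}

For $\delta>0$, let $\Lambda_\delta$ be the \textbf{triangle wave}: the function of period $4\delta$ with $\Lambda_\delta(s)=s$ on $[-\delta,\delta]$ and $\Lambda_\delta(s)=2\delta-s$ on $[\delta,3\delta]$. For even $n$, let $R^\delta$ be the halving rule with schedule
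\[
G(s,r,t)=tr+\Lambda_\delta(s-tr).
\]
Our first result identifies the population sizes for which pairs suffice to produce the dichotomy.

\begin{theorem}\label{dichotomy}
The following statements hold:
\begin{itemize}
\item Let $n\ge 3$ and $n\notin\{4,6\}$. A rule satisfies core, no advantageous bilateral transfer and stability if and only if it is laissez-faire or a halving rule whose schedule does not depend on $s$. In the latter case it is income-blind.
\item Let $n\in\{4,6\}$. For each $\delta>0$, the rule $R^\delta$ satisfies the three axioms and is neither laissez-faire nor income-blind. At each problem, $R^\delta$ is continuous in $\delta$, tends to $R^P$ as $\delta\to0$, and tends to $R^L$ as $\delta\to\infty$.
\end{itemize}
\end{theorem}

The rule $R^\delta$ leaves incomes untouched precisely when every half $S$ is close to its proportional share, in the sense that $|Y_S-Z_SY/Z|\le\delta Z$. With four or six agents, it brings every other income profile into that region in a single step. No pair can gain anything from a transfer.

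The next two results list all the stable rules for the exceptional sizes.

\begin{theorem}\label{four}
Let $n=4$. A rule satisfies core, no advantageous bilateral transfer and stability if and only if it is a halving rule whose schedule satisfies $G(G(s,r,t),r,t)=G(s,r,t)$ for all $(s,r,t)$.
\end{theorem}

Four agents can be halved in three ways, and the three settlements do not interfere with one another. Any stable way of settling between two parties can therefore be used. Six agents can be halved in ten ways, and these do interfere. The triangle wave is then the only new possibility.

\begin{theorem}\label{six}
Let $n=6$. A rule satisfies core, no advantageous bilateral transfer and stability if and only if it is a halving rule whose schedule has, for each $t$, one of the following forms:
\begin{itemize}
\item[(a)] $G(s,r,t)=s$;
\item[(b)] $G(s,r,t)$ does not depend on $s$;
\item[(c)] $G(s,r,t)=br+\Lambda_\delta(s-br)$, where $b\in\R$ and $\delta>0$ may depend on $t$.
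\end{itemize}
\end{theorem}

The rules in (c) are stable because of the inequality
\begin{equation}\label{chsh}
\big|\Lambda_\delta(a_1)+\Lambda_\delta(a_2)+\Lambda_\delta(a_3)+\Lambda_\delta(a_1+a_2+a_3)\big|\le2\delta\qquad\text{for all }a_1,a_2,a_3\in\R.
\end{equation}
It gives exactly the bound that is needed.\footnote{After a shift and a change of scale, $\Lambda_\delta$ is the correlation function of the local model in \citet{Bell64}, and \eqref{chsh} is the inequality of \citet{CHSH69} for that model. The Appendix includes a direct proof.} With $n=2m\ge8$ agents, by contrast, the corrections applied to some halves push another half out of the tolerated range. Our lower bound on the overshoot is proportional to $(m-1)(m-2)(m-3)$.

Finally, we drop stability. The resulting characterization underlies the previous three.

\begin{theorem}\label{general}
Let $n\ge 3$. A rule satisfies core and no advantageous bilateral transfer if and only if it is a halving rule. Its schedule is unique.
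\end{theorem}

For each value of $Y/Z$, flat rules have two free parameters. Halving rules have $(n^2-1)/4$ if $n$ is odd, this being the number of monomials in two variables of odd degree at most $n-2$. They have infinitely many if $n$ is even. The two families thus coincide only for $n=3$. Moreover, for each $n\ge4$ the schedule $G=r^3$ gives a stable rule that is not flat. Hence Theorems 2 and 4 of \citet{MM25} remain true with the bilateral axiom if and only if $n=3$.

\section{Further insights}\label{further}

One might restrict no advantageous transfer to coalitions of some size other than two. The next result shows that, among the sizes from $2$ to $n-1$, two is the only one that yields a weaker axiom. It also shows that, under core, a single larger coalition closes the gap.

\begin{proposition}\label{sizes}
Let $3\le k\le n-1$. A rule satisfies no advantageous transfer in each of the following cases:
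\begin{itemize}
\item It is immune to all coalitions of size $k$.
\item It satisfies core and no advantageous bilateral transfer, and is immune to one coalition of size $k$.
\end{itemize}
\end{proposition}

Thus, a halving rule that is not flat resists every pair, but each proper coalition of three or more agents can manipulate it at some problem.

The dummy axiom also closes the gap. This is essentially known from \citet{JM03} and \citet{JMS07}. We record it because it shows that Theorems 1 and 3 of \citet{MM25} need only the bilateral axiom.

\begin{proposition}\label{dummy}
A rule satisfies core, no advantageous bilateral transfer and dummy if and only if it is a flat rule with $B(t)=(1-A(t))t$. It is also stable if and only if it is $R^L$ or $R^P$.
\end{proposition}

The triangle wave is not monotone, and polynomials can be very steep. This suggests requiring marginal rates to lie between zero and one.\footnote{The first inequality in the axiom is a version of the no transfer paradox axiom of \citet{JMS07}.}

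\medskip\noindent\textbf{Bounded retention}. If $y'$ results from $y$ by moving $\eta>0$ units of income from agent $j$ to agent $i$, then $0\le R_i(y',z)-R_i(y,z)\le\eta$.

\medskip
Call a rule \textbf{nonlinear} if, for some fixed $Y$ and $z$, it is not an affine function of $y$.

\begin{proposition}\label{rates}
Among the rules satisfying core, no advantageous bilateral transfer and bounded retention:
\begin{itemize}
\item there is a nonlinear one if and only if $n$ is even;
\item there is a stable one that is neither laissez-faire nor income-blind if and only if $n=4$.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{conclusion}

We have determined how much of the analysis of \citet{MM25} survives when only pairs can manipulate. The two characterizations that use dummy survive for every $n\ge3$. The two that do not use it fail for every $n\ge4$, and the halving rules take the place of the flat ones. The choice between laissez-faire and income-blindness that stability imposes is more robust, as it can be avoided only with four or six agents. We have assumed throughout that equals are treated equally and that every pair can make transfers. We do not have a characterization without either assumption.

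Our rules are related to two earlier lines of work. \citet{CM21} obtain threshold rules in the two-agent model without needs. Theorem~\ref{four} shows that rules in that spirit can be carried over to four agents with no loss of immunity to pairs, and Proposition~\ref{rates} shows that, with bounded retention, they can be carried no further. In cooperative games, neutrality to collusion by pairs is a hallmark of the Banzhaf value \citep{Lehrer88,Haller94}, which does not balance the budget. Together with efficiency and symmetry, collusion neutrality leaves only equal division \citep{Brink12}. The halving formula resists pairs through a cancellation similar to the one behind the Banzhaf value. In our model, however, a large family of such rules is compatible with budget balance.

\section*{Appendix}

We begin with Theorem~\ref{general}, on which the other proofs rely. Rules satisfying core are homogeneous, and so is formula \eqref{halving}. For them it is therefore enough to consider problems with $Z=1$. Unless stated otherwise, we also fix $Y=t$. We write
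\[
x_i=(y_i,z_i),\qquad x_S=\sum_{i\in S}x_i,\qquad X=(t,1),\qquad W=\R\times[0,1],
\]
and, given a schedule, $g=G(\cdot,\cdot,t)$ and $g_S=g(x_S-X/2)$. Agent $i$ is \emph{null} if $x_i=(0,0)$.

\subsection*{Proof of Theorem \ref{general}}

In Steps 1 and 2, $G$ is an arbitrary schedule, so the coordinates of $R^G$ need not add up to $t$.

\medskip\noindent\textbf{Step 1}. \emph{Halving rules are rules and satisfy the axioms.} By Lagrange's interpolation formula,
\[
R^G_i=\frac tn+\sum_{S\ni i}c_{|S|}\,g_S,\qquad
c_k=\frac{2(n-1)}{n}\binom{n-1}{k-1}^{-1}\prod_{\substack{1\le l\le n\\ l\ne k}}\frac{n/2-l}{k-l}.
\]
If $n=2m$, then $c_m=\binom{n-2}{m-1}^{-1}$ and $c_k=0$ for $k\ne m$. If $n$ is odd, the identity $\prod_{l\ne k}(k-l)=(-1)^{n-k}(k-1)!\,(n-k)!$ gives
\[
c_k=\gamma\,\frac{(-1)^k}{k-n/2},
\]
where $\gamma\ne0$ depends only on $n$. In each case, define $c_0$ by the same expression. Then $c_k=c_{n-k}$ for $0\le k\le n$. As $g_{N\setminus S}=-g_S$, the sum of $c_{|S|}g_S$ over any family closed under complementation is zero.

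Apply this to the family of coalitions that contain exactly one of two agents $i$ and $j$. We obtain
\[
R^G_i+R^G_j=\frac{2t}{n}+2\sum_{S\supseteq\{i,j\}}c_{|S|}\,g_S,
\]
which is unaffected by transfers between $i$ and $j$. Applying it to the family of all coalitions, we obtain
\begin{equation}\label{budget}
\sum_{i\in N}R^G_i-t=\sum_{S\subseteq N}\Big(|S|-\frac n2\Big)c_{|S|}\,g_S=
\begin{cases}
0&\text{if $n$ is even,}\\[2pt]
\gamma\sum_{S\subseteq N}(-1)^{|S|}g_S&\text{if $n$ is odd.}
\end{cases}
\end{equation}
Up to sign, the alternating sum is the $n$-th order difference of $g$ at $-X/2$ with increments $x_1,\dots,x_n$. It vanishes if some agent is null, and it always vanishes if $g$ is a polynomial of degree less than $n$. Thus halving rules are rules. Finally, $R^G$ is continuous, homogeneous and anonymous (permuting the agents permutes the awards), so it satisfies core.

\medskip\noindent\textbf{Step 2}. \emph{The formula at problems with at most two non-null agents.} For $i\ne j$ and $w\in W$, let $x^{ij}(w)$ be the problem in which $i$ has $w$, $j$ has $X-w$, and the others are null. Let $l\notin\{i,j\}$. A uniformly random coalition of size $k$ that contains a given agent contains any other given agent with probability $p=(k-1)/(n-1)$. Hence, at $x^{ij}(w)$,
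\[
M_i(k)=p\,g(X/2)+(1-p)\,g(w-X/2),\qquad M_l(k)=(2p-1)\,g(X/2).
\]
For the second equality, the coalitions that contain exactly one of $i$ and $j$ cancel out, and the probability of containing both exceeds that of containing neither by $2p-1$. Both expressions are affine in $k$, so they also hold at $k=n/2$. Therefore,
\begin{equation}\label{two}
R^G_i=\frac tn+\frac{n-2}{n}\,g(X/2)+g(w-X/2),\qquad R^G_l=\frac tn-\frac2n\,g(X/2).
\end{equation}
In particular, $R^G_i-R^G_j=2g(w-X/2)$ at $x^{ij}(w)$. So $R^G$ determines $G$.

\medskip
For the rest of the proof, let $R$ satisfy core and no advantageous bilateral transfer.

\medskip\noindent\textbf{Step 3}. \emph{Finding the schedule.} At $x^{ij}(w)$, the sum $R_i+R_j$ does not depend on $w$. By equal treatment of equals, each of the other $n-2$ agents receives an amount $\nu_{ij}$ that does not depend on $w$. Taking $w=X$ and $w=0$, we see that $\nu_{ij}$ is what each null agent receives when $i$ has everything, and also when $j$ has everything. Thus all the $\nu_{ij}$ equal a common number $\nu$.

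Let $a_{ij}(w)=R_i(x^{ij}(w))$. For $l\notin\{i,j\}$, immunity to $\{i,l\}$ gives $a_{ij}(w)+\nu=\nu+a_{lj}(w)$. So $a_{ij}$ does not depend on its first index. Since
\[
a_{ij}(w)+a_{ji}(X-w)=t-(n-2)\nu,
\]
it does not depend on its second index either. As $n\ge3$, any two ordered pairs of distinct agents are connected by changes of one index at a time. Hence all the $a_{ij}$ equal a common function $a$, with $a(0)=\nu$ and $a(X)=t-(n-1)\nu$. Define
\[
g(w-X/2)=\tfrac12\big[a(w)-a(X-w)\big]\qquad(w\in W).
\]
This function is odd. Doing this for each $t$ defines a schedule $G$, because $R$ is continuous.

We have $g(X/2)=(t-n\nu)/2$, so \eqref{two} gives $R^G_l=\nu=R_l$ at $x^{ij}(w)$. Moreover, $R^G_i-R^G_j=R_i-R_j$ there, and both vectors add up to $t$, by \eqref{budget}. So $R=R^G$ at all problems with at most two non-null agents.

\medskip\noindent\textbf{Step 4}. \emph{$R=R^G$ everywhere.} We use the merging induction that is customary with pairwise axioms. Consider a problem with $h\ge3$ non-null agents, and suppose that $R=R^G$ at all problems with fewer. Let $d=R-R^G$ at this problem. If $i$ and $j$ are non-null, transferring all of $x_j$ to $i$ reduces the number of non-null agents and changes neither $R_i+R_j$ nor $R^G_i+R^G_j$. Hence $d_i+d_j=0$. As $h\ge3$, these equations force $d_i=0$ for each non-null $i$. If there are null agents, they all have the same $d_i$, and $\sum_id_i=0$ by \eqref{budget}. Thus $d=0$.

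\medskip\noindent\textbf{Step 5}. \emph{If $n$ is odd, $g$ is a polynomial of degree at most $n-2$.} By Step 4 and \eqref{budget}, $\sum_S(-1)^{|S|}g_S=0$ at every problem. As $n$ is odd, $S$ and $N\setminus S$ contribute the same term. So the sum over $S\subseteq N\setminus\{n\}$ is zero too. Let $f(w)=g(w-X/2)$ and $\Delta_vf(w)=f(w+v)-f(w)$. We have shown that
\[
\Delta_{x_1}\cdots\Delta_{x_{n-1}}f(0)=0
\]
for all $x_1,\dots,x_{n-1}\in W$ whose sum is in $W$. For any function $\varphi$, we have $\Delta_{x_1}\varphi(w)=\Delta_{x_1+w}\varphi(0)-\Delta_w\varphi(0)$. Hence $\Delta_{x_1}\cdots\Delta_{x_{n-1}}f(w)=0$ whenever $w,x_1,\dots,x_{n-1}$ and their sum are in $W$. This is the functional equation of \citet{Frechet09}. Let each increment be $(\varepsilon,0)$ or $(0,\varepsilon)$, divide by $\varepsilon^{n-1}$, and let $\varepsilon\downarrow0$. All partial derivatives of $f$ of order $n-1$ vanish, as distributions, in the interior of $W$. As $f$ is continuous, it is a polynomial of degree at most $n-2$ on $W$. \qed

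\subsection*{Two lemmas on stable rules}

Write $g_r=g(\cdot,r)$, so that $g_{-r}(s)=-g_r(-s)$.

\begin{lemma}\label{idem}
If the halving rule $R^G$ is stable, then $g_r\circ g_r=g_r$ for each $r$ and each $t$.
\end{lemma}

\begin{proof}
By oddness, we may take $r\in[0,\frac12]$. Let $v=(s,r)$, and consider the problem with $x_2=\dots=x_n=(X-2v)/n$ and $x_1=x_2+2v$. Then $M_1(k)=g(v+(k-\frac n2)x_2)$ for $k=1,\dots,n$. It follows that $M_1(n/2)=g(v)$. This is immediate if $n$ is even. If $n$ is odd, it holds because the expression is a polynomial in $k$ of degree at most $n-2$. Agents $2,\dots,n$ receive equal amounts, so $R^G_1-R^G_2=2g_r(s)$. The problem obtained after redistribution thus has the same form, with $g_r(s)$ in place of $s$. Stability gives $g_r(g_r(s))=g_r(s)$.
\end{proof}

When $g_r$ is idempotent, its range $I_r$ is also its set of fixed points, and is a nonempty closed interval. Moreover, $I_{-r}=-I_r$. We call $I_r$ \emph{trivial} if it is a single point or all of $\R$. The continuous function $G(1,r,t)-G(0,r,t)$ equals $0$ in the first case and $1$ in the second. This proves the following.

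\begin{itemize}
\item[$(\ast)$] If, for a given $t$, every $I_r$ is trivial, then either $g(s,r)=s$ for all $(s,r)$, or $g$ does not depend on $s$. If this happens for every $t$, the same alternative holds for every $t$.
\end{itemize}

Now let $n=2m$ and $c=\binom{n-2}{m-1}^{-1}$. Let $V$ be the space of vectors in $\R^N$ whose coordinates add up to zero. For $u\in V$, let $u_S=\sum_{i\in S}u_i$, and let $\one_S$ be the indicator vector of $S$. We describe a problem by $u=y-\frac tn\one_N$ and $\zeta=z-\frac1n\one_N$, which both lie in $V$. For each half $S$ we have $g_S=g(u_S,\zeta_S)$, and $R^G-\frac tn\one_N$ equals
\[
T_\zeta(u)=c\sum_{|S|=m}g_S\,\one_S .
\]
Counting the halves that contain one or two given agents shows that
\begin{equation}\label{frame}
c\sum_{|S|=m}u_S\,\one_S=u\qquad\text{for each }u\in V.
\end{equation}
Let $\mathcal H$ be the set of halves that contain agent 1. Pairing each half with its complement, and then using \eqref{frame}, we get, for each half $K$,
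\begin{equation}\label{TK}
T_\zeta(u)_K=c\sum_{S\in\mathcal H}\big(2|S\cap K|-m\big)\,g_S
=u_K-c\sum_{S\in\mathcal H}\big(2|S\cap K|-m\big)\,(u_S-g_S).
\end{equation}

Call $\zeta\in V$ \emph{admissible} if $\frac1n\one_N+\zeta$ or $\frac1n\one_N-\zeta$ is non-negative. Since $T_{-\zeta}(u)=-T_\zeta(-u)$, the rule is stable if and only if $T_\zeta$ is idempotent for each admissible $\zeta$ and each $t$.

Let $\pi=2(\one_{\{1\}}-\frac1n\one_N)$, so that $\pi_S=1$ for each $S\in\mathcal H$. For $|r|\le\frac12$, the vector $r\pi$ is admissible. For $|r|<\frac12$, so are all the vectors of $V$ close enough to it. Also, given $K\in\mathcal H$ and $\alpha_0,\alpha_1\in\R$, the vector $u=(\alpha_0+\alpha_1\frac m2)\pi+\alpha_1(\one_K-\frac12\one_N)$ lies in $V$ and satisfies
\begin{equation}\label{levels}
u_S=\alpha_0+\alpha_1|S\cap K|\qquad\text{for each }S\in\mathcal H.
\end{equation}

\begin{lemma}\label{fixed}
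Let $n$ be even, let each $g_r$ be idempotent, and let $\zeta$ be admissible. If the set
\[
Q_\zeta=\{u\in V: u_S\in I_{\zeta_S}\text{ for each }S\in\mathcal H\}
\]
is nonempty, then it is the set of fixed points of $T_\zeta$. In that case, $T_\zeta$ is idempotent if and only if it maps $V$ into $Q_\zeta$.
\end{lemma}

\begin{proof}
By oddness, the condition that defines $Q_\zeta$ extends to all halves. By \eqref{frame},
\[
u-T_\zeta(u)=c\sum_{|S|=m}(u_S-g_S)\one_S.
\]
So the points of $Q_\zeta$ are fixed. Conversely, let $u$ be fixed and let $u^\circ\in Q_\zeta$. Taking the inner product with $u-u^\circ$ gives
\[
\sum_{|S|=m}(u_S-g_S)(u_S-u^\circ_S)=0 .
\]
Both $g_S$ and $u^\circ_S$ lie in the interval $I_{\zeta_S}$. Hence each term is zero if $u_S$ is in that interval, and positive otherwise. Thus $u\in Q_\zeta$.
\end{proof}

\subsection*{Proof of Theorem \ref{four}}

Necessity follows from Theorem~\ref{general} and Lemma~\ref{idem}. For sufficiency, note that $m=2$, $c=\frac12$, and distinct members of $\mathcal H$ share exactly one agent. So \eqref{TK} reads $T_\zeta(u)_K=g(u_K,\zeta_K)$ for each $K\in\mathcal H$. By \eqref{frame}, a vector of $V$ is determined by its sums over these halves. Hence $T_\zeta$ is idempotent if each $g_r$ is. \qed

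\subsection*{Proof of Theorem \ref{six}}

Here $m=3$ and $c=\frac16$. By Theorem~\ref{general}, we only need to determine, for each fixed $t$, when all the maps $T_\zeta$ are idempotent.

\medskip\noindent\textbf{Step 1}. \emph{Sufficiency.} In case (a), $T_\zeta$ is the identity, and in case (b) it is constant. For case (c), we first prove \eqref{chsh}. Let $\|s\|$ be the distance from $s$ to $4\delta\mathbb Z$, so that $\Lambda_\delta(s)=\delta-\|s-\delta\|$. By the triangle inequality,
\[
\|a_1-\delta\|+\|a_2-\delta\|+\|a_3-\delta\|+\|\delta-a_1-a_2-a_3\|\ge\|-2\delta\|=2\delta .
\]
This is the upper bound in \eqref{chsh}. The lower bound follows because $\Lambda_\delta$ is odd.

In case (c), $g_r$ is idempotent, with $I_r=[br-\delta,br+\delta]$, and $b\zeta\in Q_\zeta$. Let $v=u-b\zeta$ and let $K$ be a half. The term $(2|S\cap K|-3)g_S$ in \eqref{TK} does not change if $S$ is replaced by its complement. So we may sum instead over the halves with $|S\cap K|\ge2$. Using \eqref{frame} for the part $b\zeta_S$ of $g_S$, we get
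\[
T_\zeta(u)_K-b\zeta_K=\frac16\Big[3\Lambda_\delta(v_K)+\sum_{|S|=3,\ |S\cap K|=2}\Lambda_\delta(v_S)\Big].
\]
The nine halves in the sum arise by exchanging a member of $K$ for a member of $N\setminus K$. Partition $K\times(N\setminus K)$ into three perfect matchings. The three halves $S_1,S_2,S_3$ given by one matching satisfy
\[
v_{S_1}+v_{S_2}+v_{S_3}=3v_K-v_K+v_{N\setminus K}=v_K .
\]
The bracket is thus a sum of three expressions of the form in \eqref{chsh}. Hence $|T_\zeta(u)_K-b\zeta_K|\le\delta$. So $T_\zeta(u)\in Q_\zeta$, and Lemma~\ref{fixed} applies.

\medskip
For necessity, let $R^G$ be stable, so that each $g_r$ is idempotent. Let $O$ be the set of $r\in[-\frac12,\frac12]$ for which $I_r$ has more than one point and has a finite upper endpoint $\beta(r)$. If $O$ is empty, then every $I_r$ is trivial, because $I_{-r}=-I_r$. Then $(\ast)$ gives (a) or (b). We assume from now on that $O$ is nonempty, and derive (c).

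\medskip\noindent\textbf{Step 2}. \emph{$O$ is relatively open and $\beta$ is continuous.} Let $r^*\in O$ and $\beta^*=\beta(r^*)$, and pick $s_0\in I_{r^*}$ with $s_0<\beta^*$. Given $\varepsilon>0$, we have $g_r(\beta^*+\varepsilon)<\beta^*+\varepsilon$ for all $r$ near $r^*$. The interval $I_r$ then omits $\beta^*+\varepsilon$ and contains a smaller number, so it lies below $\beta^*+\varepsilon$. On the other hand, $I_r$ contains $g_r(s_0)$ and $g_r(\beta^*)$, which tend to $s_0$ and $\beta^*$ as $r\to r^*$. This proves the claim. It also shows that $\bar s=(s_0+\beta^*)/2$ belongs to $I_r$ for all $r$ near $r^*$.

\medskip\noindent\textbf{Step 3}. \emph{Locally, the functions $g_r$ are translates of one another.} Let $r^*\in O$ with $|r^*|<\frac12$. Such a point exists by Step 2. Let $U=\{u\in V:u_4=u_5=u_6\}$ and
\[
K_0=\{1,2,3\},\quad K_1=\{1,4,5\},\quad K_2=\{1,2,4\},\quad K_3=\{1,3,4\}.
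\]
Up to permutations of agents $4,5,6$, the set $\mathcal H$ consists of $K_0$ and three copies of each of $K_1$, $K_2$ and $K_3$. The map $u\mapsto(u_{K_0},\dots,u_{K_3})$ is injective on $U$, by \eqref{frame}. As $U$ has dimension three, this map is an isomorphism onto the space of vectors $(a_0,\dots,a_3)$ with $a_0+a_1=a_2+a_3$.

Let $u,\zeta\in U$ have images $(a_k)$ and $(r_k)$. Put $f_k=g(a_k,r_k)$ and $D=f_0+f_1-f_2-f_3$. By \eqref{TK},
\begin{align*}
T_\zeta(u)_{K_0}&=\tfrac16(3f_0-3f_1+3f_2+3f_3)=f_0-\tfrac12D,\\
T_\zeta(u)_{K_2}&=\tfrac16(f_0+f_1+5f_2-f_3)=f_2+\tfrac16D .
\end{align*}
Take any $r_0,\dots,r_3$ near $r^*$ with $r_0+r_1=r_2+r_3$. Then $\zeta$ is near $r^*\pi$, so it is admissible. Also, $Q_\zeta$ contains $\bar s\pi$. By Lemma~\ref{fixed}, the two displayed numbers are at most $\beta(r_0)$ and $\beta(r_2)$, respectively.

Let $\theta=\beta(r_2)-\beta(r_0)$ and $s\in\R$, and choose
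\[
a_0=\beta(r_0),\qquad a_1=s+\theta,\qquad a_2=\beta(r_2),\qquad a_3=s .
\]
Then $f_0=\beta(r_0)$ and $f_2=\beta(r_2)$. The first bound gives $D\ge0$ and the second gives $D\le0$. Thus $D=0$, that is,
\begin{equation}\label{translate}
g_{r_1}(s+\theta)=g_{r_3}(s)+\theta\qquad\text{for each }s\in\R .
\end{equation}
Taking the supremum over $s$ yields $\beta(r_0)+\beta(r_1)=\beta(r_2)+\beta(r_3)$. With $r_2=r_3$, this is Jensen's equation. So the continuous function $\beta$ is affine near $r^*$, with some slope $b$. Now take $r_0=r_3=r^*$ and $r_1=r_2=r$ in \eqref{translate}. For $r$ near $r^*$ and all $s$, we obtain
\begin{equation}\label{local}
g(s,r)=br+\varphi(s-br),\qquad\text{where }\varphi(s)=g_{r^*}(s+br^*)-br^* .
\end{equation}

\medskip\noindent\textbf{Step 4}. \emph{Formula \eqref{local} holds for all $r$.} Let $J$ be the connected component of $O\cap(-\frac12,\frac12)$ that contains $r^*$. It is an open interval. By Step 3, a representation \eqref{local} holds near each point of $J$. In any such representation, $b$ is the slope of $\beta$, and $\varphi$ is then determined by $g$. So the pair $(b,\varphi)$ is locally constant, and hence constant on $J$. By continuity, \eqref{local} holds on the closure of $J$. There, each $I_r$ is a translate of $I_{r^*}$, so this closure is contained in $O$. Therefore $J=(-\frac12,\frac12)$, and \eqref{local} holds for every $r\in[-\frac12,\frac12]$. In particular, $\varphi=g_0$ and $0\in O$. As $I_0=-I_0$, we have $I_0=[-\delta,\delta]$ for some $\delta\in(0,\infty)$.

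\medskip\noindent\textbf{Step 5}. \emph{$g_0=\Lambda_\delta$.} Let $\zeta=0$, $K\in\mathcal H$ and $\eta\in\R$. By \eqref{levels}, there is $u\in V$ with $u_S=\delta+\eta(|S\cap K|-2)$ on $\mathcal H$. The members of $\mathcal H$ with $|S\cap K|=3$, $2$ and $1$ number one, six and three, respectively. By \eqref{TK},
\[
T_0(u)_K=\delta+\tfrac12\big[g_0(\delta+\eta)-g_0(\delta-\eta)\big].
\]
As $0\in Q_0$, Lemma~\ref{fixed} shows that this is at most $\delta$. The same holds with $-\eta$ in place of $\eta$, so $g_0(\delta+\eta)=g_0(\delta-\eta)$. Thus $g_0$ is odd, symmetric about $\delta$, and equal to the identity on $[-\delta,\delta]$. Hence $g_0=\Lambda_\delta$, and \eqref{local} is (c). \qed

\subsection*{Proof of Theorem \ref{dichotomy}}

We start with the first statement. Laissez-faire satisfies the axioms. A halving rule whose schedule does not depend on $s$ is income-blind, and hence stable. It satisfies the other two axioms by Theorem~\ref{general}.

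Conversely, let $R$ satisfy the axioms. By Theorem~\ref{general} and Lemma~\ref{idem}, $R$ is a halving rule and each $g_r$ is idempotent. By $(\ast)$, it suffices to show that each $I_r$ is trivial.

If $n$ is odd, $g_r$ is a polynomial. If $I_r$ has more than one point, this polynomial agrees with the identity on a nondegenerate interval, so $I_r=\R$.

Now let $n=2m$ with $m\ge4$, and suppose that some $I_r$ is not trivial. Replacing $r$ by $-r$ if necessary, we may assume that $I_r$ has a finite upper endpoint $\beta$. Choose $\varepsilon>0$ with $[\beta-2m\varepsilon,\beta]\subseteq I_r$. Let $e(s)=s-g_r(s)$, which vanishes on $I_r$. Let $\zeta=r\pi$, and fix $K\in\mathcal H$. Since $\beta\pi\in Q_\zeta$, Lemma~\ref{fixed} gives
\begin{equation}\label{cap}
T_\zeta(u)_K\le\beta\qquad\text{for each }u\in V .
\end{equation}
We test this inequality at two kinds of profiles, both provided by \eqref{levels}.

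First, for $\eta\in\{\varepsilon,2\varepsilon\}$, let $u_S=\beta+\eta(|S\cap K|-m+1)$ on $\mathcal H$. Then $u_K=\beta+\eta$, and $u_S\in I_r$ for every other $S\in\mathcal H$. By \eqref{TK}, $T_\zeta(u)_K=\beta+\eta-cm\,e(\beta+\eta)$. So \eqref{cap} implies
\begin{equation}\label{steep}
c\,e(\beta+\varepsilon)\ge\frac{\varepsilon}{m},\qquad c\,e(\beta+2\varepsilon)\ge\frac{2\varepsilon}{m}.
\end{equation}

Second, let $u_S=\beta+\varepsilon(3-|S\cap K|)$ on $\mathcal H$. There are $m$ members of $\mathcal H$ with $|S\cap K|=1$, for which $u_S=\beta+2\varepsilon$. There are $(m-1)\binom m2$ members with $|S\cap K|=2$, for which $u_S=\beta+\varepsilon$. For all the others, $u_S\in I_r$. By \eqref{TK}, and then by \eqref{steep} and $m\ge4$,
\begin{align*}
T_\zeta(u)_K-\beta&=-(m-3)\varepsilon+m(m-2)\,c\,e(\beta+2\varepsilon)+(m-1)\binom m2(m-4)\,c\,e(\beta+\varepsilon)\\
&\ge\varepsilon\Big[-(m-3)+2(m-2)+\tfrac12(m-1)^2(m-4)\Big]\\
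&=\tfrac{\varepsilon}{2}\,(m-1)(m-2)(m-3)>0 .
\end{align*}
This contradicts \eqref{cap}.

As for the second statement, $R^\delta$ satisfies the axioms by Theorems~\ref{four} and~\ref{six}. Its schedule depends on $s$ and differs from $G=s$. By \eqref{two}, the rule is thus neither income-blind nor laissez-faire. Finally, for each $s$, the number $\Lambda_\delta(s)=\delta\Lambda_1(s/\delta)$ is continuous in $\delta$, is at most $\delta$ in absolute value, and equals $s$ once $\delta\ge|s|$. Hence the schedule tends pointwise to $tr$ as $\delta\to0$ and to $s$ as $\delta\to\infty$. By \eqref{frame}, these are the schedules of $R^P$ and $R^L$. \qed

\subsection*{Proof of Proposition \ref{sizes}}

In the second case, the rule is a halving rule, and so it is anonymous. Immunity to one coalition of size $k$ then gives immunity to all of them. It thus suffices to treat the first case.

Let $d$ be the change in the allocation caused by a transfer between $i$ and $j$. For each $L\subseteq N\setminus\{i,j\}$ with $|L|=k-2$, we have $d_i+d_j+\sum_{l\in L}d_l=0$. As $1\le k-2\le n-3$, comparing sets $L$ that differ in one member shows that $d$ takes a common value $\bar d$ outside $\{i,j\}$. The coordinates of $d$ add up to zero, so $(n-k)\bar d=0$. Hence a bilateral transfer does not affect any third party. Any reallocation within a coalition is a sequence of bilateral transfers: gather everything in the hands of one member, and then hand it out. So it does not affect outsiders, and it leaves the total award of the coalition unchanged. \qed

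\subsection*{Proof of Proposition \ref{dummy}}

The rules in the statement clearly satisfy the axioms. Conversely, let $R$ satisfy them, and let $a$ and $\nu$ be as in Step 3 of the proof of Theorem~\ref{general}. By dummy, $\nu=0$ and $a(X)=t$. Let $w$, $w'$ and $w+w'$ be in $W$. Consider the problem in which agents $1,2,3$ have $w$, $w'$ and $X-w-w'$, and the others are null. Merging agents 1 and 2 shows that $R_1+R_2=a(w+w')$. Merging agents 2 and 3 shows that $R_1=t-a(X-w)=a(w)$, and likewise $R_2=a(w')$. So the continuous function $a$ satisfies Cauchy's equation on $W$, and it is linear. As $a(X)=t$, we get $g(s,r)=A(t)s+(1-A(t))tr$, where $A(t)=G(1,0,t)$ is continuous. This is the schedule of the flat rule in the statement.

If the rule is stable, Lemma~\ref{idem} gives $A(t)\in\{0,1\}$ for each $t$. By continuity, $A\equiv0$ or $A\equiv1$, so the rule is $R^P$ or $R^L$. \qed

\subsection*{Proof of Proposition \ref{rates}}

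By \eqref{two}, if a halving rule satisfies bounded retention, then
\begin{equation}\label{lip}
0\le g_r(s+\eta)-g_r(s)\le\eta\qquad\text{for all $r$, $s$ and }\eta>0.
\end{equation}
For $n=2m$, the converse holds as well. Indeed, moving $\eta$ units of income from $j$ to $i$ changes $g_S$ for $\binom{n-2}{m-1}=1/c$ of the halves that contain $i$ at most, namely those that omit $j$. The change in $R^G_i$ is thus an average of increments of the form in \eqref{lip}.

If $n$ is odd, each $g_r$ is a polynomial satisfying \eqref{lip}, so it is affine. By \eqref{halving}, the rule is then affine in $y$ for fixed $Y$ and $z$. If $n$ is even, the schedule
\[
G(s,r,t)=tr+\max\{-1,\min\{1,s-tr\}\}
\]
satisfies \eqref{lip}, and its rule is nonlinear by \eqref{two}. This proves the first statement.

For $n=4$, this same rule is stable by Theorem~\ref{four}, and it is neither laissez-faire nor income-blind. For $n=6$, condition \eqref{lip} excludes case (c) of Theorem~\ref{six}, so $(\ast)$ leaves only laissez-faire and income-blind rules. The remaining sizes are covered by Theorem~\ref{dichotomy}. \qed

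\end{document}
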